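# The Limits of Combining Axes Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and CASPR replace the second-moment matrix $H$ of full-matrix Adagrad by one statistic per axis. For gradients of rank at most $r$, both preconditioners lie below $\sqrt r\,H^{-1/2}$ in Loewner order, and CASPR is the nearer of the two. We ask how near *any* preconditioner built from these statistics can get while staying below $H^{-1/2}$.

For rank-one gradients, CASPR is optimal up to a constant. For higher ranks, we compare with all valid preconditioners that are diagonal in the axes eigenbasis and take larger steps along smaller eigenvalues. CASPR can lose a factor $\Theta(\sqrt r)$ against this class. We give a closed-form preconditioner of the same asymptotic cost that loses $O(\sqrt{1+\log r})$, and prove that this is optimal.

We also show that addition is an optimal way to combine axes. For tensors of any order, every valid preconditioner lies below an absolute constant times a sum of preconditioners, each certified by a single axis.

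## 1 Introduction

Full-matrix Adagrad (Duchi et al., 2011) preconditions the gradient by $H^{-1/2}$, where $H=\sum_t g_tg_t^\top$. For an $m\times n$ parameter this matrix is too large to store. Shampoo (Gupta et al., 2018) keeps only the axes statistics $L=\sum_tG_tG_t^\top$ and $R=\sum_tG_t^\top G_t$, and multiplies their inverse roots. Duvvuri et al. (2024) add the inverse roots instead. Their preconditioner, CASPR, satisfies

$$\sqrt r\,(H+r\epsilon I)^{-1/2}\ \succeq\ X^{caspr}:=\Big(\frac{\tilde L^{-1/4}\otimes I+I\otimes\tilde R^{-1/4}}2\Big)^2\ \succeq\ \tilde L^{-1/4}\otimes\tilde R^{-1/4},\tag{1}$$

where $\tilde L=L+\epsilon I$, $\tilde R=R+\epsilon I$, and the gradients have rank at most $r$.

Inequality (1) shows that there was room between Shampoo and full-matrix Adagrad. We ask how much room is left, and whether a rule other than addition could use it.

Call a preconditioner *safe* if it lies below the full-matrix preconditioner of every gradient history with the observed statistics. Call it *ordered* if it is diagonal in the joint eigenbasis of $L$ and $R$ and its step sizes do not decrease as either eigenvalue decreases. Shampoo, one-sided Shampoo and CASPR are ordered. The *loss* of a safe $X$ is the least $c$ such that $cX$ dominates every safe ordered preconditioner.

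**Contributions.** Our first result determines the best possible loss (Theorems 3.4 and 3.5). Here $h_r=1+\frac12+\dots+\frac1r$.

| Preconditioner, scaled to be safe | Worst-case loss |
|---|---|
| Shampoo, or the best Kronecker product | unbounded |
| CASPR, or the best Kronecker sum | $\Theta(\sqrt r)$ |
| Algorithm 1 | at most $7\sqrt{h_r}$ |
| Any preconditioner | at least $\sqrt{h_r}$ |

The method also gives a version of (1) with no rank factor and the sharp constant $\sqrt{2\pi}$ (Corollary 3.6).

Our second result concerns all safe preconditioners, ordered or not. Each lies below a constant times a sum of preconditioners whose safety follows from one axis alone (Theorem 4.1). The constant is independent of the dimensions, the spectra, the damping and the number of axes. Thus CASPR's loss comes from its choice of summands, and no other combination rule improves on addition by more than a constant.

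**Notation.** A lower-case letter such as $y$ denotes a vectorized matrix or tensor. The capital $Y$ denotes its flattening along the axis under discussion. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Projections are orthogonal. For singular $B\succeq0$, we set $y^\top B^{-1}y=\infty$ outside the range of $B$, so that $X\preceq B^{-1}$ means $X^{1/2}BX^{1/2}\preceq I$.

## 2 Related Work

**Loewner bounds.** Gupta et al. (2018) prove that
$$gg^\top\preceq r\,GG^\top\otimes I\quad\text{and}\quad gg^\top\preceq r\,I\otimes G^\top G\qquad\text{if }\operatorname{rank}G\le r,\tag{2}$$
and combine these bounds by a geometric mean. Anil et al. (2020) allow weighted geometric means, and Duvvuri et al. (2024) obtain (1). All three inherit the rank factor from (2). We know of no earlier bound on how far such inequalities can be improved.

**Other measures of quality.** Morwani et al. (2024) and Eschenhagen et al. (2025) study the approximation of $H$ in Frobenius norm. SOAP (Vyas et al., 2024) stores additional second moments in the axes eigenbasis, so it falls outside our model. Xie et al. (2025) and An et al. (2025) prove better regret bounds for one-sided Shampoo than those derived from (1); see also Jiang et al. (2026). Our results concern the Loewner approximation itself, and we claim no new regret bound.

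**Tools from functional analysis.** Several ideas in our proofs come from elsewhere.

- Lemma 3.3 uses a weak-to-strong interpolation argument and a Schur test.
- The last step of Theorem 4.1 follows the proof of the extension theorem of Maurey (1974) for spaces of type 2. We also use his sampling method (Pisier, 1981).
- Our cutoffs are in the spirit of Cuculescu (1971) and of the simultaneous smoothing of quantum marginals (Drescher & Fawzi, 2013).
- Our Gaussian moment bound is a variant of the noncommutative Khintchine inequality (Buchholz, 2001).

The closest structural results concern quadratic forms on unitarily invariant spaces (Lust-Piquard & Xu, 2007) and the geometry of triangular matrices (Pisier, 1992; Gao et al., 2026). Our problem has arbitrarily many axes, each with its own weight, and we do not use these results.

## 3 An Optimal Two-Axis Preconditioner

Consider gradients in $\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_k}$. A finite history $(g_t)$ has second moment $H=\sum_tg_tg_t^\top$. Its $i$-th statistic is $\sum_tG_tG_t^\top$, with flattenings taken along axis $i$. This is a partial trace of $H$.

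For matrices ($k=2$) we require $\operatorname{rank}G_t\le r$, where $1\le r\le\min(m,n)$, and we write $L,R$ for $L_1,L_2$. For $k\ge3$ we impose no rank bound and put $1/r=0$.

**Definition 3.1** (safe preconditioners). *Fix $L_1,\dots,L_k\succ0$ and $\epsilon\ge0$. Let $\mathcal H_i$ be the set of second moments whose $i$-th statistic is $\preceq L_i$, and let $\mathcal H=\bigcap_i\mathcal H_i$. A matrix $X\succeq0$ is* safe *if $X\preceq(H+\epsilon I)^{-1/2}$ for all $H\in\mathcal H$. It is* $i$-safe *if this holds for all $H\in\mathcal H_i$.*

Second moments form a closed convex cone, by Carathéodory's theorem. Safe preconditioners form a convex set, which contains every $i$-safe preconditioner.

Observed statistics have equal traces, and in that case nothing changes if we require them to be matched exactly. Indeed, suppose that the statistics of $H$ fall short by $\Delta_1,\dots,\Delta_k$, each of trace $\delta>0$. Adding $\delta^{1-k}\Delta_1\otimes\dots\otimes\Delta_k$, a second moment of rank-one gradients, restores equality and only increases $H$. In particular, (1) shows that $r^{-1/2}X^{caspr}$ is safe.

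We use two elementary facts. First, if $X$ is safe and $gg^\top\in\mathcal H$ with $g\neq0$, then
$$g^\top Xg\le\|g\|^2(\|g\|^2+\epsilon)^{-1/2}.\tag{3}$$
The same holds for $i$-safe $X$ and $gg^\top\in\mathcal H_i$. Second, define the norm
$$|y|_i=\max\big\{\|L_i^{-1/2}Y\|,\ r^{-1/2}\|L_i^{-1/2}Y\|_F\big\}.$$
Then
$$|y|_i^2\le y^\top H^{-1}y\qquad\text{for all }H\in\mathcal H_i.\tag{4}$$
To see this, write $y=\sum_tc_tg_t$ with $\|c\|^2=y^\top H^{-1}y$. Cauchy–Schwarz gives $YY^\top\preceq\|c\|^2L_i$, and the Frobenius bound follows from (2).

The next lemma shows that, up to a constant, the rank factor is the only slack in (1).

**Lemma 3.2** (CASPR is an envelope). *For matrices, every safe $X$ satisfies $X\preceq4\sqrt6\,X^{caspr}$. Hence, when $r=1$, CASPR dominates every safe preconditioner up to a factor less than $10$.*

To reduce the rank factor, we bound $H^{1/2}$ directly. The square root can be controlled by testing one spectral subspace at a time.

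**Lemma 3.3** (bounding the square root). *Let $H\succeq0$ and $D\succ0$. Let $\Pi_x$ project onto the eigenvectors of $D$ with eigenvalue at most $x$.*

*(a) If $\|\Pi_xH\Pi_x\|\le x^2$ for all $x>0$, then $H^{1/2}\preceq\frac{6\sqrt3}{\pi}D$.*

*(b) If $\operatorname{tr}(\Pi_xH)\le x^2$ for all $x>0$, then $H^{1/2}\preceq\sqrt{2\pi}\,D$.*

Both lemmas are proved in Appendix A.1.

Now let $k=2$. Fix eigenpairs $(\lambda_i,u_i)$ of $L$ and $(\sigma_j,v_j)$ of $R$ in nonincreasing order, and extend both spectra by zeros. An ordered preconditioner has eigenpairs $(x_{ij},u_i\otimes v_j)$ with $x_{ij}$ nondecreasing in $i$ and in $j$. Let $\Gamma$ have the same eigenvectors and the eigenvalues
$$\Gamma_{ij}=\sum_{l=0}^{r-1}\min(\lambda_{i+l},\sigma_{j+l}).$$

**Theorem 3.4** (an optimal preconditioner). *Every safe ordered $X$ satisfies $X\preceq(\Gamma+\epsilon I)^{-1/2}$. Conversely, for all $H\in\mathcal H$,*
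$$7\sqrt{h_r}\,(H+\epsilon I)^{-1/2}\ \succeq\ (\Gamma+\epsilon I)^{-1/2}.$$

*Proof.* The gradient
$$G=\sum_{l=0}^{r-1}\sqrt{\min(\lambda_{i+l},\sigma_{j+l})}\;u_{i+l}v_{j+l}^\top$$
has $gg^\top\in\mathcal H$ and $\|g\|^2=\Gamma_{ij}$. For ordered $X$ we have $g^\top Xg\ge x_{ij}\|g\|^2$, so (3) gives the first claim.

For the second claim, work in the two eigenbases and fix $\tau>0$. Let $S=\{(i,j):\Gamma_{ij}\le\tau\}$, and give the cell $(i,j)$ the weight $\min(\lambda_i,\sigma_j)$. A *matching* is a set of cells in distinct rows and distinct columns.

We first show that a matching in $S$ with at most $r$ cells has weight at most $2h_r\tau$. Let $w_1\ge w_2\ge\cdots$ be its weights. Consider its $N$ heaviest cells and put $b=\lceil N/2\rceil$. Mark the $b-1$ of them with the largest row indices, and the $b-1$ with the largest column indices. Since $2(b-1)<N$, some cell $(i,j)$ among the $N$ is unmarked. For this cell, $\lambda_{i+b-1}\ge w_N$ and $\sigma_{j+b-1}\ge w_N$. Hence $\tau\ge\Gamma_{ij}\ge bw_N$, so $w_N\le2\tau/N$. Summing over $N$ gives the bound.

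Now suppose $y^\top H^{-1}y\le1$, and put $U=L^{-1/2}Y$ and $V=YR^{-1/2}$. By (4), the arrays $(U_{ij}^2)$ and $(V_{ij}^2)$ have row and column sums at most $1$ and total at most $r$. By integrality of network flows, each array is a convex combination of matchings with at most $r$ cells. Therefore
$$\sum_{(i,j)\in S}Y_{ij}^2\le\sum_{(i,j)\in S}\min(\lambda_i,\sigma_j)\,(U_{ij}^2+V_{ij}^2)\le4h_r\tau.$$
For any projection $\Pi$, the maximum of $\|\Pi y\|^2$ over such $y$ is $\|\Pi H\Pi\|$. So Lemma 3.3(a) applies with $D=(4h_r\Gamma)^{1/2}$. With $c=12\sqrt{3h_r}/\pi$, it gives
$$(H+\epsilon I)^{1/2}\preceq c\,\Gamma^{1/2}+\sqrt\epsilon\,I\preceq\sqrt{c^2+1}\,(\Gamma+\epsilon I)^{1/2}.$$
Since $c^2+1\le49h_r$, inverting finishes the proof. $\square$

---

**Algorithm 1** Preconditioning a gradient $G$, given $L,R,r,\epsilon$

1. Compute $L=Q_L\operatorname{diag}(\lambda)Q_L^\top$ and $R=Q_R\operatorname{diag}(\sigma)Q_R^\top$, with sorted eigenvalues.
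2. Put $M_{ij}=\min(\lambda_i,\sigma_j)$ and compute $\Gamma_{ij}=\Gamma_{i+1,j+1}+M_{ij}-M_{i+r,j+r}$, taking entries out of range to be zero.
3. Put $Z_{ij}=(Q_L^\top GQ_R)_{ij}\big/\big(7\sqrt{h_r(\Gamma_{ij}+\epsilon)}\big)$.
4. Return $Q_LZQ_R^\top$.

---

The algorithm takes $O(m^3+n^3)$ time and $O(m^2+n^2)$ memory, as CASPR does.

### 3.1 Comparison with CASPR and Shampoo

By Lemma 3.2, the loss of $r^{-1/2}X^{caspr}$ is at most $4\sqrt{6r}$. The same holds for the larger safe Kronecker sum $(\tilde L^{-1/2}\otimes I+I\otimes\tilde R^{-1/2})/(2\sqrt r)$. The next theorem completes the table in Section 1.

**Theorem 3.5** (lower bounds). *Let $\epsilon=0$. In each case below, the statistics can be chosen with equal traces.*

*(a) For every $r$, there are statistics at which every safe preconditioner has loss at least $\sqrt{h_r}$.*

*(b) For every $r$, there are statistics at which $r^{-1/2}X^{caspr}$ and every safe $P\otimes I+I\otimes Q$ with $P,Q\succeq0$ have loss at least $\sqrt r/2$.*

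*(c) For every $c$, there are $2\times2$ statistics at which every safe $P\otimes Q$ has loss greater than $c$.*

When the spectra decay, even a Kronecker sum can avoid the rank factor. For $L$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\Lambda(L)$ have the same eigenvectors and the tail sums $\sum_{l\ge j}\lambda_l$ as eigenvalues.

**Corollary 3.6** (a rank-free bound). *For tensors of any order and every $H\in\mathcal H_i$,*
$$H^{1/2}\preceq\sqrt{2\pi}\;\Lambda(L_i)^{1/2}\otimes I,$$
*where the identity acts on the other axes. No smaller constant works in all dimensions.*

For example, suppose that $m=n=r$ and both spectra are $2^{-1},\dots,2^{-m}$. Then $\Lambda(L)\preceq2L$ and $\Lambda(R)\preceq2R$. Inverting and averaging the two bounds gives $X^{caspr}\preceq2\sqrt\pi\,H^{-1/2}$, whereas (1) has the factor $\sqrt m$.

This gain cannot be obtained by proving the corresponding bound on $H$ and taking square roots. In the same example, a single full-rank gradient with $GG^\top=L$ shows that $H\preceq c\,\Lambda(L)\otimes I$ requires $c\ge m/2$.

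Theorem 3.5 and Corollary 3.6 are proved in Appendix A.2.

## 4 Guarantees for Adding Axes Preconditioners

We now allow any number of axes and any safe preconditioner. An $i$-safe preconditioner may be chosen using all the statistics, but its safety must follow from $L_i$ alone. It need not act as the identity on the other axes.

**Theorem 4.1** (addition is optimal). *There is an absolute constant $C$ such that every safe $X$ satisfies*
$$X\preceq C\,(X_1+\dots+X_k)\qquad\text{for some }i\text{-safe }X_i.$$
*More generally, if the exponent $1/2$ in Definition 3.1 is replaced by any $\gamma\in(0,1)$, this holds with $C=10^7(1-\gamma)^{-3}$.*

*Conversely, let $\gamma=1/2$ and $\epsilon=0$. For every $k\geq2$ there are statistics and a safe $X$ such that $X\preceq\sum_i\theta_iX_i$, with $\theta_i\ge0$ and $i$-safe $X_i$, forces $\sum_i\theta_i\ge k/4$.*

The average of the $X_i$ is itself safe. So averages of one-axis preconditioners dominate all safe preconditioners up to a factor $\Theta(k)$, and no smaller order suffices.

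The proof, in Appendix A.3, rests on two lemmas. For $s>0$ define
$$\kappa_i(s,g)=\min_y\Big(|y|_i^2+\frac{\|g-y\|^2}s\Big),\qquad\nu_i(g)=\frac{\sin\pi\gamma}\pi\int_0^\infty\kappa_i(s+\epsilon,g)\,\frac{ds}{s^\gamma}.$$
Both are squares of norms in $g$, and $\kappa_i$ is nonincreasing in $s$. The first lemma builds one history that respects all the statistics and serves all scales $s$.

**Lemma 4.2** (one history for all axes). *For every $g$ there is $H\in\mathcal H$ such that*
$$g^\top(H+sI)^{-1}g\le8000\sum_i\kappa_i(s,g)\qquad\text{for all }s>0.$$

It follows that a safe quadratic form is at most $8000\sum_i\nu_i$. The functions $\nu_i$ are not quadratic. The second lemma lets us replace them by quadratic forms.

**Lemma 4.3** (Gaussian comparison). *Let $g'$ be a random vector with finitely many values, and let $g$ be a centered Gaussian with $\mathbb E gg^\top\preceq\mathbb Eg'g'^\top$. Then*
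$$\mathbb E\,\nu_i(g)\le800(1-\gamma)^{-3}\,\mathbb E\,\nu_i(g').$$

## 5 Conclusions and Future Work

Up to constants, CASPR is the closest safe approximation to full-matrix Adagrad for rank-one gradients. For higher ranks, its worst-case loss against ordered preconditioners can be reduced from $\sqrt r$ to $\sqrt{h_r}$, and no further. Addition remains an optimal combination rule for any number of axes.

We have not optimized the constant in Theorem 4.1. That theorem does not cover $\gamma=1$, or rank bounds on tensors of order three or more. We have not run experiments. The usual regret analysis also needs preconditioners that are Loewner-monotone in time, which we have not shown for Algorithm 1. It would be useful to find a variant with this property and the same loss.

# A Appendix

## A.1 Rank-One Histories and Square Roots

**Lemma A.1** (rank-one decomposition). *Let $A,B\succ0$ have eigenpairs $(\lambda_i,u_i)$ and $(\sigma_j,v_j)$. Let $M$ have eigenpairs $(\min(\lambda_i,\sigma_j),u_i\otimes v_j)$. For every $y\ne0$ there are orthonormal vectorized rank-one matrices $x_t$, coefficients $c_t\neq0$ and weights $\omega_t>0$ such that $y=\sum_tc_tx_t$, and $K=\sum_t\omega_tx_tx_t^\top$ has the following properties:*

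1. *Its two statistics are at most $A$ and $B$.*
2. *$y^\top\psi(K)y\le y^\top\psi(M/6)y$ for every nonincreasing $\psi$.*

*Proof.* For $a\in\mathbb Z$, let $E_a$ and $F_a$ be the spectral projections of $A$ and $B$ for $[2^a,2^{a+1})$. Split $Y$ into the blocks $E_aYF_{\ge a}$ and $E_{>a}YF_a$. These lie in mutually orthogonal $M$-invariant subspaces, on which $M\preceq2^{a+1}I$.

Let the $x_t$ be the normalized terms in the singular value decompositions of the blocks. Give weight $2^a/3$ to the terms from the two blocks with index $a$. This weight dominates $M/6$ on those blocks, which proves the second property. Singular vectors within a block are orthonormal, so the statistics of $K$ are at most
$$\tfrac13\sum_a2^a(E_a+E_{>a})\preceq A\qquad\text{and}\qquad\tfrac13\sum_a2^a(F_{\ge a}+F_a)\preceq B.\qquad\square$$

***Proof of Lemma 3.2.*** Given $y\neq0$, apply Lemma A.1 with $A=L$ and $B=R$. Then $K\in\mathcal H$, so
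$$y^\top Xy\le y^\top(K+\epsilon I)^{-1/2}y\le\sqrt6\,y^\top(M+\epsilon I)^{-1/2}y.$$
Comparing eigenvalues gives $(M+\epsilon I)^{-1/2}\preceq4X^{caspr}$. $\square$

***Proof of Lemma 3.3.*** If a measure $\mu$ on $(0,\infty)$ has $\mu(0,x]\le x^2$ for all $x$, then the layer-cake formula gives
$$\int\psi\,d\mu\le\int_0^\infty2x\,\psi(x)\,dx\qquad\text{for nonincreasing }\psi\ge0.\tag{5}$$

(a) Let $\phi(x)=(x^{-3/2}-1)_+$, so that $\int_0^\infty2x\phi(x)\,dx=3$. If $y^\top H^{-1}y\le1$, then $\|\Pi_xy\|^2\le x^2$ for all $x$. By (5), $y^\top\phi(D/u)y\le3u^2$ for every $u>0$. Thus $I+\phi(D/u)\preceq I+3u^2H^{-1}$. Inverting gives
$$H(H+3u^2I)^{-1}\preceq\min\{1,(D/u)^{3/2}\},$$
where the minimum is applied to eigenvalues. The integral of the left side over $u>0$ is $\frac\pi{2\sqrt3}H^{1/2}$. The integral of the right side is $3D$.

(b) Work in a basis where $D=\operatorname{diag}(d_a)$. Put $S=H^{1/2}$ and $\theta_{ab}=d_b^2/(d_a^2+d_b^2)$. Then $\theta_{ab}+\theta_{ba}=1$ and $\sum_bS_{ab}^2=H_{aa}$. Two applications of Cauchy–Schwarz give
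$$\begin{aligned}w^\top Sw=2\sum_{a,b}\theta_{ab}S_{ab}w_aw_b&\le2\sum_a|w_a|\Big(H_{aa}\sum_b\theta_{ab}^2w_b^2\Big)^{1/2}\\&\le2\,(w^\top Dw)^{1/2}\Big(\sum_bw_b^2\sum_a\frac{H_{aa}\theta_{ab}^2}{d_a}\Big)^{1/2}.\end{aligned}$$
By (5), the inner sum over $a$ is at most $\int_0^\infty2d_b^4(x^2+d_b^2)^{-2}dx=\pi d_b/2$. Hence $w^\top Sw\le\sqrt{2\pi}\,w^\top Dw$. $\square$

## A.2 Lower Bounds and the Sharp Constant

***Proof of Theorem 3.5.*** Suppose that a projection $\Pi$ satisfies $\|\Pi y\|\le x$ whenever $YY^\top\preceq L$. By (4), $\|H^{1/2}\Pi\|\le x$ for every $H\in\mathcal H$, so $\Pi/x$ is safe. Below, $x_{ij}$ denotes the diagonal entry of a safe matrix $X$ at the cell $(i,j)$.

(a) Take $R\succeq2I_r$ diagonal with decreasing entries. Take $L=\operatorname{diag}(\lambda_0,1,\frac12,\dots,\frac1r)$, with rows indexed from $0$ and with $\lambda_0\ge1$ chosen to match the traces.

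For $1\le a\le r$, let $\Pi_a$ project onto the cells in rows $a,\dots,r$ and the last $a$ columns. If $YY^\top\preceq L$, this submatrix of $Y$ has $a$ columns and squared operator norm at most $1/a$. Hence $\Pi_a$ is safe, and it is ordered. If $X$ has loss $c$, then $x_{a,r+1-a}\ge1/c$ for every $a$.

Let $G$ have entries $\pm a^{-1/2}$ at the cells $(a,r+1-a)$, with independent uniform signs, and zeros elsewhere. Then $gg^\top\in\mathcal H$ and $\|g\|^2=h_r$. By (3),
$$h_r/c\le\mathbb E\,g^\top Xg\le\sqrt{h_r}.$$

(b) Take $L=\operatorname{diag}(I_r,I_r/r)$ and $R=(1+1/r)I_r$. Let $\Pi$ project onto the last $r$ cells of the last column. Then $\sqrt r\,\Pi$ is safe and ordered. Since $r^{-1/2}X^{caspr}\preceq I$, scaled CASPR has loss at least $\sqrt r$.

Now let $X=P\otimes I+I\otimes Q$ be safe. Applying (3) to $e_1e_r^\top$ gives $Q_{rr}\le1$. Applying it to the gradient with upper block $0$ and lower block $r^{-1/2}I_r$ gives $P_{ii}\le1$ for some $i>r$. So $x_{ir}\le2$, and the loss is at least $\sqrt r/2$.

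(c) Take $L=R=\operatorname{diag}(1,\delta)$ with $0<\delta<1$. For a safe Kronecker product, (3) gives $x_{12}x_{21}=x_{11}x_{22}\le\delta^{-1/2}$. So one of $x_{12},x_{21}$ is at most $\delta^{-1/4}$. The safe ordered matrix $X^{caspr}/\sqrt2$ has both entries at least $\delta^{-1/2}/6$. The loss is therefore at least $\delta^{-1/4}/6$, which is unbounded as $\delta\to0$. $\square$

***Proof of Corollary 3.6.*** Take $D=\Lambda(L_i)^{1/2}\otimes I$. Then $\Pi_x$ selects a tail of the spectrum of $L_i$ whose sum is at most $x^2$, and Lemma 3.3(b) applies.

For sharpness, fix $\delta>0$ and put $x_j=e^{-j\delta}$ for $1\le j\le m$. Define
$$S_{jl}=\sqrt{x_jx_l}\,\operatorname{sech}((j-l)\delta)=\frac{2(x_jx_l)^{3/2}}{x_j^2+x_l^2},\qquad Z=\sum_{u\in\delta\mathbb Z}\operatorname{sech}u.$$
The matrix $S$ is a rescaled Cauchy matrix, so it is positive definite. For the gradients $G_t=\operatorname{diag}(S_{1t},\dots,S_{mt})$, $1\le t\le m$, the matrix $H^{1/2}$ acts as $S$ on diagonal matrices. Also
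$$\sum_lS_{jl}^2\le x_j^2\sum_{u\in\delta\mathbb Z}e^u\operatorname{sech}^2u=Zx_j^2.$$
Thus $H\in\mathcal H$ for $L=R=\operatorname{diag}(Zx_j^2)$, whose tail sums are at most $Zx_j^2/(1-e^{-2\delta})$. For $W=\operatorname{diag}(x_j^{-1/2})$ and $m\to\infty$,
$$w^\top H^{1/2}w=(1-o(1))\,mZ,\qquad w^\top(\Lambda(L)^{1/2}\otimes I)w\le m\sqrt{Z/(1-e^{-2\delta})}.$$
Any valid constant is therefore at least $\sqrt{Z(1-e^{-2\delta})}$. As $\delta\to0$ we have $\delta Z\to\pi$, so this tends to $\sqrt{2\pi}$. $\square$

## A.3 Analysis of Addition

We use the standard identities
$$g^\top(H+sI)^{-1}g=\min_y\Big(y^\top H^{-1}y+\frac{\|g-y\|^2}s\Big),\qquad x^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{ds}{(x+s)s^\gamma}.\tag{6}$$

### A.3.1 Constructing the History

**Lemma A.2** (a commuting cutoff). *Let the eigenvalues of $L$ be integer powers of $4$. For every matrix $Z$ and every $t>0$, there is a projection $e$ commuting with $L$ such that*
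$$\|(I-e)L^{-1/2}Z\|\le2t,\qquad\operatorname{tr}(Le)\le\tfrac43\,\|Z\|_F^2/t^2.$$

*Proof.* Rescale $Z$ so that $t=1$, and write $L=\sum_a4^aE_a$ in terms of its eigenprojections. Let $F_b$ be the spectral projection of $Z^\top Z$ for $[4^b,4^{b+1})$. Let $e=\sum_ae_a$, where $e_a$ projects onto the range of $E_aZF_{\ge a}$. Then
$$\operatorname{tr}(Le)\le\sum_a4^a\sum_{b\ge a}\operatorname{rank}F_b\le\tfrac43\|Z\|_F^2.$$
Moreover,
$$(I-e)L^{-1/2}Z=(I-e)\sum_{d\ge1}\sum_a2^{-a}E_aZF_{a-d}.$$
For fixed $d$, the terms of the inner sum have orthogonal row spaces and orthogonal column spaces, and each has norm at most $2^{1-d}$. Summing over $d$ gives the bound $2$. $\square$

***Proof of Lemma 4.2.*** Assume $g\ne0$. Round the eigenvalues of each $L_i$ down to powers of $4$. This shrinks $\mathcal H$ and multiplies each $\kappa_i$ by at most $4$. It suffices to prove the rounded statement with constant $2000$.

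*Step 1: nested cutoffs on one axis.* Fix an axis and drop its index. For $j\in\mathbb Z$, write $g=y_j+z_j$ with $|y_j|\le2^{-j}$ and with $d_j=\|z_j\|$ as small as possible. The sequence $d_j$ is nondecreasing and vanishes for very negative $j$.

Apply Lemma A.2 to $Z_j$ with $t=2^{-j}$, obtaining $e_j$. Let $\bar e_j$ project onto the sum of the ranges of $e_l$ for $l\le j$. It commutes with $L$. Counting dimensions in each eigenspace of $L$ gives
$$\operatorname{tr}(L\bar e_j)\le\sum_{l\le j}\tfrac43\,4^ld_l^2\le\tfrac{16}9\,4^jd_j^2.$$
Let $b_j$ be the spectral projection of $L$ for eigenvalues at most $4^jd_j^2/r$. Put $p_j=(I-\bar e_j)(I-b_j)$. These projections commute with $L$ and decrease with $j$. We claim that
$$\|g-p_jg\|\le3d_j,\qquad|p_jg|\le3\cdot2^{-j}.\tag{7}$$

For the first bound, $Y_jY_j^\top\preceq4^{-j}L$ gives $\|\bar e_jY_j\|_F^2\le\frac{16}9d_j^2$. The Frobenius part of $|y_j|\le2^{-j}$ gives $\|b_jY_j\|_F^2\le d_j^2$. Hence $\|g-p_jg\|\le\frac53d_j+d_j$.

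For the second bound, $|p_jy_j|\le2^{-j}$. Lemma A.2 gives $\|L^{-1/2}p_jZ_j\|\le2\cdot2^{-j}$. The choice of $b_j$ gives $r^{-1}\|L^{-1/2}p_jZ_j\|_F^2\le4^{-j}$. This proves (7).

The $p_j$ are eventually constant, and by (7) their limit annihilates $G$. Put $q_l=p_l-p_{l+1}$. These are mutually orthogonal projections. For every vector $v$, (7) gives
$$2^j\|G^\top L^{-1/2}p_jv\|\le3\sum_{l\ge j}2^{j-l}\|q_lv\|.$$
By Young's convolution inequality, the squares of the right sides sum to at most $36\|v\|^2$. Therefore
$$\sum_j4^jp_jGG^\top p_j\preceq36L.\tag{8}$$

*Step 2: all axes together.* Restore the axis index and put $u_j=(p_{1,j}\otimes\dots\otimes p_{k,j})g$. Projections on different axes commute, so (7) gives
$$\|g-u_j\|^2\le9\sum_id_{i,j}^2.\tag{9}$$
Projecting on the other axes can only decrease the $i$-th statistic. By (8), the $i$-th statistic of $\sum_j4^ju_ju_j^\top$ is at most $36L_i$. If $k\ge3$, set $H_j=u_ju_j^\top$ and go to Step 4.

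*Step 3: the rank bound for matrices.* Put $A_j=\sum_{l\ge j}2^{j-l}q_{1,l}L$, and define $B_j$ in the same way from $R$. Then $\sum_jA_j\preceq2L$ and $\sum_jB_j\preceq2R$. The column space of $U_j$ lies in the range of $A_j$, and by (7),
$$\|A_j^{-1/2}U_j\|_F^2\le\sum_{l\ge j}2^{l-j}\cdot9r\,4^{-l}=18r\,4^{-j}.$$
The same statements hold on the other side.

If $u_j=0$, set $H_j=0$. Otherwise apply Lemma A.1 to $u_j$ on the ranges of $A_j$ and $B_j$, obtaining $K_j$. Since $M^{-1}\preceq A_j^{-1}\otimes I+I\otimes B_j^{-1}$,
$$\theta_j:=\sum_tc_t^2/\omega_t=u_j^\top K_j^{-1}u_j\le216\,r\,4^{-j}.$$
Choose $t$ with probability $\pi_t=c_t^2/(\omega_t\theta_j)$ and output $c_tx_t/\pi_t$. This random rank-one matrix has mean $u_j$ and second moment $\theta_jK_j$. The average of $r$ independent copies has rank at most $r$, mean $u_j$, and second moment
$$H_j=(1-1/r)\,u_ju_j^\top+(\theta_j/r)K_j\ \succeq\ u_ju_j^\top.$$
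The left statistic of $\sum_j4^jH_j$ is at most $36L+216\sum_jA_j\preceq468L$. Likewise, the right statistic is at most $468R$.

*Step 4: conclusion.* In both cases $H=\frac1{468}\sum_j4^jH_j$ belongs to $\mathcal H$, and $u_j^\top H^{-1}u_j\le468\cdot4^{-j}$ for every $j$.

Given $s$, put $\kappa=\sum_i\kappa_i(s,g)$ and choose $j$ with $\kappa\le4^{-j}<4\kappa$. The minimizer defining $\kappa_i(s,g)$ has $|y|_i\le2^{-j}$, so $d_{i,j}^2/s\le\kappa_i(s,g)$. Taking $y=u_j$ in (6) and using (9),
$$g^\top(H+sI)^{-1}g\le468\cdot4\kappa+9\kappa\le2000\,\kappa.\qquad\square$$

### A.3.2 Gaussian Comparison

Fix an axis and drop its index.

**Lemma A.3** (one scale). *Let $u'$ be a random vector with $\mathbb E|u'|^2\le a^2$, and let $u$ be a centered Gaussian with the same second moment. For every integer $q\ge0$ and every $s>0$,*
$$\mathbb E\,\kappa(s,u)\le(16q+17)\,a^2+4^{-q}\,\mathbb E\|u\|^2/s.$$

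*Proof.* Assume $a>0$. Write $W=L^{-1/2}U=\sum_\alpha\xi_\alpha W_\alpha$ with independent standard Gaussians $\xi_\alpha$. Equality of second moments gives
$$\sum_\alpha W_\alpha W_\alpha^\top\preceq a^2I,\qquad\sum_\alpha W_\alpha^\top W_\alpha\preceq a^2I,\qquad r^{-1}\mathbb E\|W\|_F^2\le a^2.$$

Let $F$ be a vector-valued polynomial in $\xi$ of degree at most $d$, and write $\|F\|_2^2=\mathbb E\|F\|^2$. Its Hermite expansion gives $\sum_\alpha\|\partial_\alpha F\|_2^2\le d\|F\|_2^2$. Hence
$$\Big\|\sum_\alpha W_\alpha\partial_\alpha F\Big\|_2\le a\sqrt d\,\|F\|_2.$$
Let $\partial_\alpha^*$ be the adjoint of $\partial_\alpha$ in Gaussian $L^2$. Applying the same bound to $W_\alpha^\top$ in degree $d+1$ and taking adjoints gives $\|\sum_\alpha W_\alpha\partial_\alpha^*F\|_2\le a\sqrt{d+1}\,\|F\|_2$. Multiplication by $\xi_\alpha$ equals $\partial_\alpha+\partial_\alpha^*$, so
$$\|WF\|_2^2\le4(d+1)a^2\|F\|_2^2.$$
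The same holds for $W^\top$. Start from $F=W^\top v$ for a fixed vector $v$, and multiply alternately by $W$ and $W^\top$, $q$ times in total. This yields
$$\mathbb E\,(WW^\top)^{q+1}\preceq\big(4(q+1)a^2\big)^q\,\mathbb E\,WW^\top.$$

Put $t^2=16(q+1)a^2$. Let $\hat W$ be $W$ with its singular values clipped at $t$, and let $Y=L^{1/2}\hat W$. Then $\mathbb E|y|^2\le t^2+a^2$. Since $(x-t)_+^2\le t^{-2q}x^{2q+2}$ for $x\geq0$,
$$\mathbb E\|u-y\|^2\le t^{-2q}\,\mathbb E\operatorname{tr}\big(L(WW^\top)^{q+1}\big)\le4^{-q}\,\mathbb E\|u\|^2.$$
Use this $y$ in the definition of $\kappa$. $\square$

***Proof of Lemma 4.3.*** Adding an independent centered Gaussian to $g$ cannot decrease $\mathbb E\nu(g)$, by convexity. So we may assume that the second moments are equal.

Let the outcomes $\alpha$ of $g'$ have probabilities $\pi_\alpha$. To each vector-valued function $f'$ of the outcome, associate the Gaussian $f=\sum_\alpha\sqrt{\pi_\alpha}\,\xi_\alpha f'(\alpha)$. This map is linear and preserves second moments. We may take $g$ to be the image of $g'$.

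Fix $s>0$. For $j\ge0$, let $y_j'$ attain $\kappa(4^js,g')$, and put $\beta_j=\mathbb E\kappa(4^js,g')$. The $\beta_j$ decrease to zero, so $y_j'\to0$. With $u_j'=y_j'-y_{j+1}'$, we have
$$g=(g-y_0)+\sum_{j\ge0}u_j,\qquad\mathbb E|u_j'|^2\le4\beta_j,\qquad\mathbb E\|u_j'\|^2\le9\cdot4^js\,\beta_j.$$
The last bound follows from $u_j'=(g'-y_{j+1}')-(g'-y_j')$.

Lemma A.3 with $q=j$ gives $\mathbb E\kappa(s,u_j)\le77(j+1)\beta_j$. Also $\mathbb E\kappa(s,g-y_0)\le\mathbb E\|g'-y_0'\|^2/s\le\beta_0$. By the triangle inequality,
$$\big(\mathbb E\kappa(s,g)\big)^{1/2}\le10\sum_{j\ge0}\sqrt{j+1}\,\big(\mathbb E\kappa(4^js,g')\big)^{1/2}.$$

Replace $s$ by $s+\epsilon$ and use $\kappa(4^j(s+\epsilon),g')\le\kappa(4^js+\epsilon,g')$. Take norms in $L^2(s^{-\gamma}ds)$ and rescale $s$ in the $j$-th term. With $\rho=2^{-(1-\gamma)}$, this gives
$$\big(\mathbb E\nu(g)\big)^{1/2}\le10\sum_{j\ge0}\sqrt{j+1}\,\rho^j\,\big(\mathbb E\nu(g')\big)^{1/2}.$$
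Finally, Cauchy–Schwarz gives $\big(\sum_j\sqrt{j+1}\,\rho^j\big)^2\le(1-\rho)^{-3}\le8(1-\gamma)^{-3}$. $\square$

### A.3.3 Proof of Theorem 4.1

*Upper bound.* Define the compact convex sets
$$\mathcal X_i=\{P\succeq0:\ g^\top Pg\le\nu_i(g)\text{ for all }g\}.$$
By (4) and (6), $\nu_i(g)\le g^\top(H+\epsilon I)^{-\gamma}g$ for every $H\in\mathcal H_i$. So every member of $\mathcal X_i$ is $i$-safe.

Let $X$ be safe. Lemma 4.2 and (6) give
$$g^\top Xg\le8000\sum_i\nu_i(g)\qquad\text{for all }g.\tag{10}$$
Suppose that no member of $C(\mathcal X_1+\dots+\mathcal X_k)$ dominates $X$. The symmetric matrices dominated by such a member form a closed convex set. Separating $X$ from it gives a nonzero $\Sigma\succeq0$ with
$$\operatorname{tr}(X\Sigma)>C\sum_im_i,\qquad m_i:=\max_{P\in\mathcal X_i}\operatorname{tr}(P\Sigma)>0.\tag{11}$$

Let $\mathcal D_i$ be the convex hull of $\{gg^\top:\nu_i(g)\le1\}$, which is compact. Some member of $\mathcal D_i$ dominates $\Sigma/m_i$. Otherwise a second separation would give $P\succeq0$ with
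$$\operatorname{tr}(P\Sigma)/m_i>1=\max_{D\in\mathcal D_i}\operatorname{tr}(PD).$$
Such a $P$ belongs to $\mathcal X_i$, contrary to the definition of $m_i$.

Hence $\Sigma/m_i\preceq\mathbb Eg_i'g_i'^\top$ for a finitely valued $g_i'$ with $\nu_i(g_i')\le1$. Take $g\sim N(0,\Sigma)$. Lemma 4.3 applies to $g/\sqrt{m_i}$ for each $i$. With (10), it gives
$$\operatorname{tr}(X\Sigma)=\mathbb E\,g^\top Xg\le8000\cdot800\,(1-\gamma)^{-3}\sum_im_i.$$
This contradicts (11).

*Lower bound.* Take $n_i=2$ and $L_i=\operatorname{diag}(1-\delta_i,\delta_i)$, where $\delta_i=2^{-i}\delta$ and $0<\delta<1$. Let $w_i$ be the basis tensor that uses the second basis vector on axis $i$ and the first on all other axes. Let $D$ be diagonal, with entry $\sqrt{2\delta_i}$ at $w_i$ and entry $1$ elsewhere.

Every $H\in\mathcal H$ has $w_i^\top Hw_i\le\delta_i$ and $\operatorname{tr}H\le1$. Since $\sum_{j\ge i}\delta_j\le2\delta_i$, Lemma 3.3(b) shows that $X=(\sqrt{2\pi}\,D)^{-1}$ is safe.

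Suppose that $X\preceq\sum_j\theta_jX_j$ with $j$-safe $X_j$. Applying (3) to multiples of $w_i$ gives $w_i^\top X_iw_i\le\delta_i^{-1/2}$, and $w_i^\top X_jw_i\le\sqrt2$ for $j\ne i$. Therefore
$$\frac1{2\sqrt\pi}\le\theta_i+\sqrt{2\delta}\sum_j\theta_j\qquad\text{for each }i.$$
Summing over $i$ gives $\sum_i\theta_i\ge k\big/\big(2\sqrt\pi(1+k\sqrt{2\delta})\big)$, which is at least $k/4$ for small $\delta$. $\square$
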